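# Colliding Jumps Determine the Infill Rate of Localized Prediction for Matérn Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized neural network predicts a spatial field at a lattice site from its values at neighboring sites. Its accuracy is limited by that of the conditional expectation. This article finds the exact exponent of that limit, as the lattice spacing tends to zero, for Matérn fields driven by pure-jump Lévy noise. The result covers every dimension $d$, every activity index $\alpha\in(0,2)$, and every smoothness $\nu$ for which $\nu+d/2$ is not an even integer. In the plane there are exactly four regimes. The error is governed by one large jump near the site, by two colliding jumps, by three colliding jumps on a curve of bounded curvature, or by the background of small jumps. There are three regimes for $d=3$, two for $d\ge4$, and infinitely many on the line. A shrinking neighborhood attains the same exponent as the whole lattice.

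## 1 Introduction

Neural networks are now a common alternative to kriging. Chen et al. [6] supply spatial basis functions to the input layer. Zhan and Datta [17] combine a network with a Gaussian process. Thakur [14] regresses the value at a lattice site on the values around it, using a $\tanh$ network with two hidden layers, and refines the lattice. He simulates fields with Matérn covariance and leaves the influence of the variogram parameters open.

For a Gaussian field such a network can only imitate kriging, so the interest lies in non-Gaussian fields. Bolin [5] and Wallin and Bolin [15] developed Matérn fields driven by Lévy noise. Stein [13, Chapter 1] gave a Poisson moving average for which kriging is very inefficient. Amini et al. [1] showed that linear interpolation is optimal for Lévy processes. Bevilacqua and Araya [4] proved that kriging is asymptotically optimal for regular functions of finitely many Gaussian fields, and gave a Poisson-driven counterexample on the line with Matérn covariance. Fageot et al. [9] related the compressibility of Lévy-driven fields to the activity index of the noise.

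These results do not give the size of the best localized prediction error. Three questions arise.

- **Question-1.** *At what rate does this error vanish under infill, and how does the rate depend on the smoothness?*
- **Question-2.** *Which configurations of the noise cannot be recovered from the neighbors?*
- **Question-3.** *How large must the neighborhood be?*

This article answers the first two and gives a sufficient radius for the third. Predicting the missing value turns out to be a super-resolution problem. Donoho [8] and Batenkov et al. [2] studied such problems on the line in the worst case, and the number $2k-1$ below is their exponent for $k$ colliding sources. Here the sources are random and lie in $\mathbb R^d$. We must therefore find the most probable unresolvable configuration among clusters of all sizes and shapes.

Section 2 states the model and the theorems. Section 3 describes the regimes, and Section 4 lists what remains open. The proofs are in the appendices.

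## 2 Methodology

### 2.1 Localized Prediction

#### 2.1.1 Spatial Model

Let $d\ge1$, $\nu>0$ and $s=\nu+d/2$. Take a Poisson process of jumps $(x,t)\in\mathbb R^d\times\mathbb R$ with intensity $dx\,\Pi(dt)$, where $\Pi\neq0$. Let $L(f)$ be the compensated sum of $tf(x)$ over the jumps. The field is
$$Y(z)=L\big(G(z-\cdot)\big),\qquad \hat G(\omega)=(1+|\omega|^2)^{-s/2}.$$
It solves $(1-\Delta)^{s/2}Y=L$ and has Matérn covariance with smoothness $\nu$.

**Assumption 1.** The order $s$ is not an even integer. For some $\alpha\in(0,2)$ we have $\Pi(|t|>u)\le Cu^{-\alpha}$ for all $u>0$. Also $\int|t|^j\Pi(dt)<\infty$ for all $j\ge2$.

This assumption is in force throughout.

#### 2.1.2 Sampling Design

As in [14], the lattice is $\eta\mathbb Z^d$ with $\eta\to0$. The target site is the origin, and the inputs are the values on
$$\mathcal N=\{z\in\eta\mathbb Z^d:0<|z|\le\delta\}.$$
The radius $\delta$ may depend on $\eta$, and there are no covariates. The error variance of the localized regression is
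$$\mathcal B_\eta=\mathbb E\big(Y(0)-\mathbb E[Y(0)\mid Y(z),\,z\in\mathcal N]\big)^2 .$$
Write $\mathcal K_\eta$ for the mean squared error of kriging from the same inputs.

### 2.2 Asymptotic Analysis

For $k\ge1$ put
$$E_k=(k-1)\alpha+\frac{2\nu+(k-1)+(d-1)\binom k2}{2k-1},\qquad E=\min\Big\{2-\alpha,\ \min_{k\ge1}E_k\Big\}.$$
The first theorem shows that no predictor can do better than the exponent $E$.

**Theorem 1 (Lower Bound).** Suppose that

- **A1.1** $\Pi(dt)\ge c\,t^{-1-\alpha}dt$ on some interval $(0,t_0)$.

Then $\mathcal B_\eta\ge c\,\eta^{2\nu+dE/\alpha}$ for small $\eta$, even when $\delta=\infty$.

*Proof.* See Appendix B.

The second theorem shows that a small neighborhood attains this exponent.

**Theorem 2 (Convergence Rate).** Suppose that

- **A2.1** $\delta\ge\eta^{1-\psi}$ for some $\psi\in(0,1)$.

Then $\mathcal B_\eta\le\eta^{2\nu+dE/\alpha-o(1)}$. If $E_k>2-\alpha$ for every $k$, then $\mathcal B_\eta\le C\eta^{2\nu+d(2-\alpha)/\alpha}$.

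*Proof.* See Appendix C.

**Corollary 1.** Assume A1.1, A2.1 and $\delta<\infty$. The infimum of the mean squared prediction error over $\tanh$ networks with two hidden layers and inputs on $\mathcal N$ equals
$$\mathcal B_\eta=\mathcal K_\eta\,\eta^{dE/\alpha+o(1)}=\eta^{2\nu+dE/\alpha+o(1)}.$$

*Proof.* Networks with one hidden layer are dense in $L^2(\mu)$ for every probability measure $\mu$ on a Euclidean space [10]. They are uniform limits of networks with two hidden layers, since $\tanh(ay)/a\to y$ as $a\to0$. Appendix A shows that $\mathcal K_\eta\asymp\eta^{2\nu}$. ∎

## 3 Results and Discussion

### 3.1 The Plane

For $d=2$ the proof shows that clusters of four or more jumps never determine the rate. Hence
$$E=\min\Big\{2\nu,\ \ \alpha+\frac{2\nu+2}{3},\ \ 2\alpha+\frac{2\nu+5}{5},\ \ 2-\alpha\Big\}.$$

| Source of the error | Range of $\nu$ | Occurs when |
|---|---|---|
| One jump near the site | $\nu<\min\{\frac{2+3\alpha}4,\,1-\frac\alpha2\}$ | always |
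| Two colliding jumps | $\frac{2+3\alpha}4<\nu<\min\{\frac{5+15\alpha}4,\,2-3\alpha\}$ | $\alpha<2/5$ |
| Three colliding jumps on a curve | $\frac{5+15\alpha}4<\nu<\frac{5-15\alpha}2$ | $\alpha<1/9$ |
| Background of small jumps | all larger $\nu$ | always |

The mechanism is that $k$ jumps can be moved along a smooth curve while $2k-1$ moments stay fixed. The neighbors barely notice this motion, but the value at the target changes. The term $(d-1)\binom k2$ is the cost of placing the jumps close together on such a curve.

### 3.2 Other Dimensions and Examples

For $d=3$ we have $E=\min\{2\nu,\ \alpha+1+2\nu/3,\ 2-\alpha\}$. For $d\ge4$ we have $E=\min\{2\nu,\,2-\alpha\}$. For $d=1$ we have $E_k<E_{k+1}$ exactly when $4\nu<1+\alpha(4k^2-1)$, so every cluster size determines the rate for some small $\alpha$.

Normal inverse Gaussian noise has $\alpha=1$. It gives $\mathcal B_\eta\asymp\eta^{2\nu+d}$ for $\nu>1/2$ and $\mathcal B_\eta=\eta^{2\nu(1+d)+o(1)}$ for $\nu\le1/2$. The Laplace noise of [5] satisfies the tail condition for every $\alpha\in(0,2)$, so its error vanishes faster than every power of $\eta$.

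## 4 Conclusion

The variogram fixes the kriging rate $\eta^{2\nu}$. The further gain available to a localized network is $\eta^{dE/\alpha+o(1)}$, and it is determined by the clusters of jumps that the neighbors cannot resolve.

Three matters are not settled here. The first is the case of even $s$, which in the plane means $\nu=1,3,5,\dots$. The operator is then local, and the data no longer reveal all moments of a cluster. The second is the $o(1)$ term in the cluster regimes. The third is the number of replicates needed to train a network to this accuracy.

## Appendix A. Rescaling and Kernel Estimates

Constants $c,C$ do not depend on $\eta$. Put
$$\gamma=\nu-\tfrac d2,\qquad T=\eta^{-d/\alpha},\qquad V_k=d+k-1+(d-1)\tbinom k2,\qquad \langle x\rangle=1+|x|.$$
Bold letters denote points of $\mathbb Z^d$.

**Step-1: Lattice units.** Replace each jump $(x,t)$ by $(x/\eta,Tt)$, and let $Z(f)$ be the new compensated sum. Its Lévy measure satisfies
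$$\Pi_\eta(|t|>u)\le Cu^{-\alpha},\qquad \int_{|t|\le u}t^2\,d\Pi_\eta\le Cu^{2-\alpha},\qquad \int|t|^j\,d\Pi_\eta=C_jT^{j-\alpha}.\tag{1}$$
Under A1.1 we scale $L$ so that $t_0=1$. Then $\Pi_\eta(dt)\ge ct^{-1-\alpha}dt$ on $(0,T)$.

For $0<\kappa\le1$ let $g_\kappa(x)=\kappa^{-\gamma}G(\kappa x)$, so that $\hat g_\kappa=(\kappa^2+|\omega|^2)^{-s/2}$. Then $Y(\eta\mathbf k)=\eta^\gamma T^{-1}Y_{\mathbf k}$, where $Y_{\mathbf k}=Z(g_\eta(\cdot-\mathbf k))$. If $\mathcal R$ is the optimal error for predicting $Y_{\mathbf 0}$, then
$$\mathcal B_\eta=\eta^{2\nu}T^{\alpha-2}\mathcal R.$$
So the theorems compare $\mathcal R$ with $T^{2-\alpha-E}$.

**Step-2: The limiting kernel.** We have
$$g_\kappa(x)=\frac1{\Gamma(s/2)}\int_0^\infty r^{s/2-1}e^{-\kappa^2r}(4\pi r)^{-d/2}e^{-|x|^2/4r}\,dr.$$
For $|\beta|>\gamma$, dominated convergence shows that $\partial^\beta g_\kappa$ converges locally uniformly off the origin as $\kappa\to0$. The limit, denoted $\partial^\beta g_0$, is homogeneous of degree $\gamma-|\beta|$. Moreover,
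$$P(\partial)g_0\not\equiv0\quad\text{for every homogeneous polynomial }P\ne0\text{ of degree}>\gamma.\tag{2}$$
To see this, multiply $P$ by a monomial so that its degree exceeds $s$. If (2) failed, $P(i\omega)|\omega|^{-s}$ would be the Fourier transform of a distribution supported at the origin, hence a polynomial. Homogeneity and the substitution $\omega\mapsto-\omega$ would make $s$ an even integer.

**Step-3: Frequency decomposition.** Fix a radial $\varphi$ with $\hat\varphi\in C_c^\infty$ equal to $1$ near the origin. A dyadic decomposition in frequency gives
$$g^\sharp_\kappa:=g_\kappa-\varphi*g_\kappa=\sum_{j\ge1}2^{-j\gamma}\Psi_j(2^j\,\cdot),\tag{3}$$
with the $\Psi_j$ bounded in Schwartz space, uniformly in $j$ and $\kappa$. Hence, for every $b$,
$$|\partial^\beta g^\sharp_\kappa(x)|\le C|x|^{-a}\langle x\rangle^{-b}\qquad\text{if }a>0\text{ and }a\ge|\beta|-\gamma.\tag{4}$$

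The same method gives the following standard fact. Let a symbol decay rapidly at infinity with all its derivatives, and let its derivatives of order $j\geq0$ be $O(|\omega|^{b-j})$ near zero, where $b>-d$. Then its inverse transform is $O(\langle x\rangle^{-d-b})$. We apply this twice.

- Let $\nabla^m$ be the $m$-th unit difference in the first coordinate, with $m>s$, and let $h_\kappa=\nabla^mg_\kappa$. Then $h_\kappa-\nabla^mg^\sharp_\kappa$ and all its derivatives are $O(\langle x\rangle^{\gamma-m})$.
- Fix $\Theta_0\in C_c^\infty(B(0,\frac12))$ with $\Theta_0(0)=1$, and put $\Theta=(\eta^2-\Delta)^{s/2}\Theta_0$. Applying the fact to $\Theta-\eta^s\Theta_0$ gives $|\Theta(x)|\le C\langle x\rangle^{-d-\min(s,1)}$. On $\mathbb Z^d$ we have $g_\eta*\Theta=1_{\{\mathbf 0\}}$.

**Step-4: Kriging.** Up to a constant, $\eta^{-2\nu}\mathcal K_\eta$ is the squared $L^2$ distance from $g_\eta$ to the span of its observed translates. Under A2.1 this distance is at most $\|h_\eta\|_2\le C$. Pairing with $\Theta$ shows that it is at least $1/\|\Theta\|_2\ge c$.

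## Appendix B. Proof of Theorem 1

Write $g=g_\eta$, and put $\|f\|_*=\sum_{\mathbf k}\langle\mathbf k\rangle^{1/2}\sup_{\mathbf k+[0,1)^d}|f|$. Since $s>1/2$, we have $\|\Theta\|_*\le C$.

**Step-1: Replacing a function by point masses.** For a measure $\mu$ define
$$\mathsf S\mu=\varphi*\mu+\sum_{\mathbf k}(g^\sharp*\mu)(\mathbf k)\,\Theta(\cdot-\mathbf k).$$
Then $g*\mathsf S\mu=g*\mu$ on $\mathbb Z^d$. By (4), for $j=0,1$,
$$\|\partial_x^j\mathsf S\delta_x\|_*\le C\langle x\rangle^{1/2}\operatorname{dist}(x,\mathbb Z^d)^{-d/2-j}.$$

Partition space into cubes of side $1/m\le\varrho$. Retain those at distance at least $\varrho$ from $\mathbb Z^d$, and choose any point $x_i$ in the $i$-th retained cube. Let $\mathsf Qf$ place at $x_i$ the integral of $f$ over that cube. Then
$$\|\mathsf S(f-\mathsf Qf)\|_*\le C\big(\varrho^{d/2}+\varrho^{-d/2-1}/m\big)\|f\|_*\le\tfrac12\|f\|_*$$
for suitable fixed $\varrho$ and $m$. Iterate the map $f\mapsto\mathsf S(f-\mathsf Qf)$ and add up the point masses. This gives numbers $\beta_i$ with
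$$\sum_i\beta_i\,g(\mathbf k-x_i)=(g*f)(\mathbf k)\ \text{ for all }\mathbf k,\qquad \sum_i\langle x_i\rangle^{1/2}|\beta_i|\le C\|f\|_*.\tag{5}$$

**Step-2: Small jumps hide small functions.** Let $U$ be the lattice field generated by the jumps with $0<t\le1$. We claim that
$$d_{TV}(U,\,U+g*f)\le\tfrac34\qquad\text{whenever }\|f\|_*\le c.\tag{6}$$

Let $\tau_i=c_1\langle\bar x_i\rangle^{-1/2}$, where $\bar x_i$ is the center of the $i$-th cube. By A1.1 we can split off an independent Poisson process with constant intensity $c\tau_i^{-1-\alpha}$ on that cube times $(\tau_i,2\tau_i)$. If $c_1$ is small, then $\sum_i\exp(-cm^{-d}\tau_i^{-\alpha})\le\frac12$. So with probability at least $\frac12$, every retained cube contains one of its points.

On this event choose one point $x_i$ per cube, by position, and condition on everything except the sizes of these jumps. The sizes are independent and uniform. Shifting them by the $\beta_i$ of (5) adds $g*f$ to $U$. It changes their law by at most $\sum|\beta_i|/\tau_i\le\frac12$ in total variation. This proves (6).

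**Step-3: Two-point comparison.** Let $\mu,\mu'$ be two configurations of the jumps in a set of finite intensity on which $t>1$. Suppose that
$$g*(\mu-\mu'-f)=\vartheta\,1_{\{\mathbf 0\}}\ \text{ on }\mathbb Z^d,\qquad\|f\|_*\le c.$$
Let $e$ be the error of any predictor. By (6), the law of $e$ given $\mu$ is within $\frac34$ of the law of $e+\vartheta$ given $\mu'$. Hence
$$\mathbb E[e^2\mid\mu]+\mathbb E[e^2\mid\mu']\ge\vartheta^2/16.\tag{7}$$
Taking the set empty and $f=-c\Theta$ gives $\mathcal R\ge c$. This is the bound corresponding to $2-\alpha$.

**Step-4: Jumps on a curve.** Fix $k$ with $E_k<2-\alpha$, and put $q=2k-1$. Then $q>\nu>\gamma$. By (2), there is a point $(x^*,v^*)\ne0$ of $\mathbb R\times\mathbb R^{d-1}$ at which $\partial_1^qg_0\ne0$. Let $\epsilon=c_2T^{-1/q}$ with $c_2$ small, and consider
$$\xi(x)=\big(x,\ \epsilon p_0+p_1x+\dots+p_{k-1}x^{k-1}\big),\qquad \mu=T\sum_{j=1}^ka_j\delta_{\xi(\epsilon x_j)}.$$
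Here $a_j\in(\frac14,1)$, the $x_j$ are distinct and near $x^*$, $p_0$ is near $v^*$, and the other $p_i$ are near zero.

The moments $m_i=\sum a_jx_j^i$, $0\le i\le q$, are local coordinates for $(a,x)$, since the Jacobian is a nonzero confluent Vandermonde determinant. Let $(m,p)$ range over a small fixed box. Obtain $\mu'$ by increasing $m_q$ by a small fixed amount. Replacing a smooth $F$ by its Hermite interpolant shows that
$$\frac{\partial}{\partial m_q}\sum_ja_jF(x_j)=F[x_1,x_1,\dots,x_k,x_k]=\frac{F^{(q)}(\bar x)}{q!}\tag{8}$$
for some $\bar x$ between the extreme nodes.

Let $f$ be $\mathsf S(\mu-\mu')$ with the term $\mathbf k=\mathbf 0$ omitted. By (8) and (4), $\|f\|_*\le CT\epsilon^q\le c$. So Step-3 applies with $\vartheta=\int g^\sharp\,d(\mu-\mu')$.

Now apply (8) to $F(x)=\epsilon^{-\gamma}g^\sharp(\xi(\epsilon x))$. By (4), the terms of $F^{(q)}$ containing derivatives of $g^\sharp$ of order below $q$ tend to zero. For $|\beta|=q$, the function $\partial^\beta(\varphi*g)$ is uniformly bounded, so $\epsilon^{q-\gamma}(\partial^\beta g^\sharp)(\epsilon\,\cdot)\to\partial^\beta g_0$ off the origin. Thus $F^{(q)}$ is close to $\partial_1^qg_0(x^*,v^*)$, and $|\vartheta|\ge cT\epsilon^\gamma$.

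**Step-5: Averaging.** The set $B(0,C\epsilon)\times(T/4,T)$ has bounded intensity. The map from $(m,p)$ to $\mu$ has Jacobian of order $T^k\epsilon^{V_k}$. So the event that the jumps in this set are exactly $\mu$ has density at least $c\epsilon^{V_k}T^{-k\alpha}$ in $(m,p)$. The same holds for $\mu'$. Integrating (7) gives
$$\mathcal R\ge c\,\epsilon^{V_k+2\gamma}\,T^{2-k\alpha}\ge c\,T^{2-\alpha-E_k}.\qquad∎$$

## Appendix C. Proof of Theorem 2

We may assume that the radius in lattice units is $R=\eta^{-\psi}$. Let $Z'$ be a conditionally independent copy of $Z$ given the observations. The two copies have the same law and the same observed values. Therefore
$$\mathcal R=\tfrac12\mathbb E\big(Z(h_\eta)-Z'(h_\eta)\big)^2 .$$

**Step-1: The tail bound to be proved.** A *bump* of radius $\epsilon\le\frac12$ is a function $\phi$ supported in a ball $B(\bar z,\epsilon)$, with $|\partial^\beta\phi|\le C_\beta\epsilon^{-|\beta|}$. Put $X=Z(\phi)-Z'(\phi)$.

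Let $k_*$ equal $\lfloor1/\alpha\rfloor+1$, $3$, $2$ or $1$ according as $d=1$, $d=2$, $d=3$ or $d\ge4$. Define a continuous piecewise linear function $I$ on $[0,\infty)$ by the nodes
$$I(0)=d,\qquad I(2k-1)=V_k+\alpha k(2k-1)\quad(1\le k\le k_*).$$
Beyond the last node, $I$ has a slope greater than $2$, specified in Step-10. We prove that for every $\rho>0$,
$$\mathbb P(|X|>u)\le Cu^\rho\epsilon^{I(q)}\qquad\text{if }|\bar z|\le R/2\text{ and }1\le u=\epsilon^{-q}\le T^2.\tag{9}$$

Split the jumps at size $u$ and use (1) and Chebyshev's inequality. The compensators of the big jumps cancel between the copies, so $\mathbb P(|X|>u)\le C\epsilon^du^{-\alpha}$ for all $u>0$. This proves (9) for $q\le1$.

**Step-2: The tail bound implies the theorem.** By (3) and a partition of unity at each scale,
$$h_\eta=\sum_{\epsilon}\sum_ic_{\epsilon,i}\,\phi_{\epsilon,i},\qquad\sum_i\langle\bar z_{\epsilon,i}\rangle^b|c_{\epsilon,i}|\le C\epsilon^\gamma .$$
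Here $\epsilon$ is dyadic, the $\phi_{\epsilon,i}$ are bumps of radius $\epsilon$, and $b$ is as large as we wish if $m$ is large. By (1), $\mathbb EX^{2j}\le C_j\epsilon^dT^{2j}$. So the bumps with $|\bar z|>R/2$ contribute at most $CTR^{-b}\le C$ to $\sqrt{\mathcal R}$.

For the other bumps, the events $|X|\le2$ and $|X|>T^{1+\rho}$ contribute $O(\epsilon^d)$ to $\mathbb EX^2$. This follows from Step-1 and from the moment bound with large $j$. Hence (9) gives
$$\epsilon^{2\gamma}\mathbb EX^2\le C\epsilon^{2\nu}+C\sum_{u}u^{2+\rho}\epsilon^{I(q)+2\nu-d},\tag{10}$$
where $u$ runs over dyadic numbers in $[1,T^{1+\rho}]$.

Let $E_*=\min\{2-\alpha,E_1,\dots,E_{k_*}\}\ge E$. Checking the nodes and the final slope gives $I(q)+2\nu-d\ge(E_*+\alpha)q$. So (10) is at most $CT^{2-\alpha-E_*+C\rho}$. Its left side is also at most $C\epsilon^{2\nu}T^2$, so only $O(\log T)$ radii matter. Minkowski's inequality yields $\mathcal R\le T^{2-\alpha-E_*+o(1)}$. Comparison with Theorem 1 also shows that $E_*=E$.

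If all $E_k>2-\alpha$, then $I(q)+2\nu-d\ge(2+c)q+c$. Now (10) is $O(\epsilon^{c})$, and $\mathcal R\le C$.

It remains to prove (9) for $q\ge1$. Since $\epsilon\ge1/u$, we may assume that $u$ is large. As $\rho$ is arbitrary, a factor $u^{C\rho}$ is acceptable if $C$ does not depend on $\rho$.

**Step-3: Polynomials are nearly observable.** Fix an integer $J$. We claim that for small $\kappa$ and $|\beta|\le J$ there is a function $\Upsilon_\beta=\sum_{\mathbf k\in\mathcal J}w_{\mathbf k}\,g_\kappa(\cdot-\mathbf k)$ satisfying, uniformly in $\kappa$,

- $\Upsilon_\beta(x)=x^\beta+O(|x|^{J+1})$ near the origin;
- $\Upsilon_\beta(x)=O(|x|^{-J})$ at infinity;
- $|\Upsilon_\beta(x)|\le C\operatorname{dist}(x,\mathbb Z^d)^{-d/2}$ everywhere.

The finite set $\mathcal J$ does not depend on $\kappa$ and can be chosen outside any given ball. The argument resembles that of Dipierro et al. [7].

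Take $m>s+J$. The function $h_\kappa$ is an average of translates of $\partial_1^mg_\kappa$ over a bounded segment, so it has a smooth limit $h_0$ outside a ball. Suppose that the $J$-jets at the origin of $h_0(\cdot-\mathbf k)$, for large $\mathbf k$, fail to span. Then $P(\partial)h_0$ vanishes at all large lattice points for some polynomial $P\neq0$. Let $P_0$ be its lowest nonzero homogeneous part. The leading term along each rational ray gives $P_0(\partial)\partial_1^mg_0\equiv0$, contradicting (2).

So finitely many of these jets form a basis. They remain a uniformly invertible basis for small $\kappa$. The other two properties follow from Appendix A, Step-3.

**Step-4: Reduction to finitely many jumps.** Fix $A$ with $I(q)\le Aq$ for $q\ge1$, so that events of probability $O(u^{-A})$ can be ignored. Put
$$N=u^\rho,\qquad\tau=N^{1/5},\qquad\Lambda=u^\sigma,\qquad 0<d\sigma\le\alpha\rho/10 .$$
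Let $\mathbf z$ be a lattice point nearest to $\bar z$. Call a jump *large* if $|t|w(x)>\tau$, where
$$w(x)=\operatorname{dist}(x,\mathbb Z^d)^{-d/2}\min\big\{1,(\Lambda/|x-\mathbf z|)^{2d/\alpha}\big\}.$$

Since $\int w^\alpha\le C\Lambda^d$, the number of large jumps of each copy is Poisson with mean $O(\tau^{-\alpha/2})$. So there are $K\ge2$ and $A'$, independent of $\sigma$, with the following property. Outside an ignorable event, the two copies have at most $K$ large jumps together, and all satisfy $|t|w(x)\le u^{A'}$. Now decrease $\sigma$ so that $\Lambda^{2K+d}\le\tau$ and $T^{2\sigma}\le R^{1/2}$.

For $Q\in\{\lfloor\Lambda^{5^{-i}}\rfloor:1\le i\le K+1\}$ and $|\beta|\le2K$, put
$$f(x)=\Upsilon_\beta\big((x-\mathbf z)/Q\big),\qquad\kappa=Q\eta,$$
with $J$ large in terms of all preceding constants. This is a combination of translates of $g_\eta$ by the sites $\mathbf z+Q\mathcal J$, which lie in $B(0,R)$. Of two disjoint choices of $\mathcal J$, one avoids the target. With that choice, $Z(f)=Z'(f)$.

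We have $|f|\le CQ^{d/2}w$ and $|\phi|\le Cw$. Consider the compensated sum of $tf(x)$ over the jumps that are not large. Its terms are bounded by $CQ^{d/2}\tau$, and by (1) its variance is at most $CQ^d\tau^{2-\alpha}\Lambda^d\le CQ^d\tau^2$. By Bernstein's inequality it is at most $\tau^3$ in modulus, outside an ignorable event. The same holds for $\phi$ and for $Z'$. The compensators of the large jumps cancel between the copies.

The $K+1$ annuli $Q^{1/2}\le|x-\mathbf z|\le Q^2$ are disjoint, so one contains no large jump. Use that $Q$.

- A large jump beyond this annulus contributes at most $Cu^{A'}|x-\mathbf z|^{2d/\alpha-J/2}\le1$ to $Z(f)-Z'(f)$.
- For a large jump in the inner ball, replacing $f$ by $((x-\mathbf z)/Q)^\beta$ costs at most $Cu^{A'}Q^{-J/2}\le1$.

Let $\lambda=\sum t_j\delta_{z_j}$ consist of the large jumps in the inner ball with $|t_j|\ge1$, those of $Z'$ having their signs reversed. Its moments about $\mathbf z$ up to order $2K$ are $O(\tau^4)$, and $X-\lambda(\phi)=O(\tau^3)$.

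Finally move $\bar z$ to the origin and divide lengths by $\Lambda$. On the event $|X|>u$ we obtain at most $K$ atoms in the unit ball, with
$$|\lambda(\phi)|\ge u/2,\qquad|\lambda(z^\beta)|\le N\quad(|\beta|\le2K).\tag{11}$$
The bump now has radius $r_0=\epsilon/\Lambda$. Some atom in its support has $|t_j|\ge cu$, and we give it the index $0$. Put $r_j=\max(r_0,|z_j|)$ and $y_j=\log(1/r_j)$. Constants may now depend on $K$.

**Step-5: A large Cauchy transform.** Fix a large generic finite set of unit vectors. We need two properties.

- Each $z\neq0$ satisfies $|e\cdot z|\ge c_0|z|$ for all but at most $d-1$ of the vectors $e$.
- After any $K(d-1)$ vectors are deleted, the powers $(e\cdot z)^i$, $i<K$, still span the polynomials of degree below $K$.

Choose $\varrho\in[r_0,Cr_0]$ with no atom in $\varrho<|z|<4\varrho/c_0$. Kergin interpolation [11] states that a $C^{K-1}$ function on the unit ball agrees, at any $K$ given points, with a polynomial of degree below $K$ whose coefficients are bounded by a constant times its $C^{K-1}$ norm. Apply it to $\phi(\varrho\,\cdot)$ and the atoms in $|z|\le\varrho$. By (11), there are $i<K$ and a direction $e$ such that, with $x_j=e\cdot z_j$,
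$$|x_j|\ge c_0|z_j|\ \text{ for all }j,\qquad\Big|\sum_{|z_j|\le\varrho}t_j(x_j/\varrho)^i\Big|\ge cu.$$

Put $\mathcal C(\zeta)=\sum_jt_j/(\zeta-x_j)$, and integrate $\zeta^i\mathcal C(\zeta)$ around $|\zeta|=2\varrho$. This gives a complex point $\zeta$ with
$$|\mathcal C(\zeta)|\ge cu/r_0,\qquad|\zeta|\le C,\qquad|\zeta-x_j|\asymp r_j\ \text{ for all }j.\tag{12}$$

If $d\ge2$, let $v$ be a coordinate orthogonal to $x$, fixed in advance for each $e$. Let $F(x,v)$ be a polynomial of degree at most $2K$, with coefficients bounded by $\|F\|$. Its difference quotient in $x$ is a polynomial, so (11) gives
$$\sum_j\frac{t_jF(\zeta,v_j)}{\zeta-x_j}=\sum_j\frac{t_jF(x_j,v_j)}{\zeta-x_j}+O(N\|F\|).\tag{13}$$

**Step-6: Many jumps must be big.** Put $U=c_3u/(r_0N)$ with $c_3$ small, and start from $S=\{0\}$. While $U\prod_{j\in S}r_j>1$, apply (13) to $F=\prod_{j\in S}(x-x_j)$. By (12) the error term is negligible. So some $l\notin S$ satisfies
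$$|t_l|\ge Ur_l\prod_{j\in S}\min(1,r_j/r_l).$$
Add $l$ to $S$, and repeat. For the final set $S$, define
$$a(y)=\log U-y-\sum_{j\in S}(y_j-y)_+ .$$
Then $\log|t_j|\ge a(y_j)$ for all $j\in S$, and $a(0)\le0<a(y_0)$.

Choose $y_*\in[0,y_0)$ with $a(y_*)=0$. Put $b_0=y_0$, put $b_j=(y_j-y_*)_+$ for the other $j\in S$, and put $b_j=0$ for $j\notin S$. Order the atoms so that $b_0\ge b_1\ge\cdots$. For $0<y<y_0$ let $M(y)=\#\{j:b_j>y\}\ge1$. Substitution gives
$$b_j\le y_j,\qquad\int_0^{y_0}M=\sum_jb_j=\log U,\qquad\log|t_j|\ge a_j:=\int_0^{b_j}(M-1).\tag{14}$$

**Step-7: Each copy lies on a rational curve.** Steps 7 and 8 concern $d\ge2$. Consider the atoms from $Z$, and let $p(x)=\prod(x-x_j)$ over them. There are real polynomials $F_i=P_i(x)+Q_i(x)v$, $i=1,2$, with bounded coefficients, which vanish at these atoms and satisfy $P_1Q_2-P_2Q_1=p$.

They come from a standard recursion for rational interpolation (compare [3]). Start from the pair $(1,v)$. At each new atom, rotate the pair so that the first member vanishes there, and multiply the second by $x-x_j$.

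Let $(P,Q)$ be the pair $(P_i,Q_i)$ with the larger $|Q_i(\zeta)|$. The polynomial $F=Q_2(\zeta)F_1-Q_1(\zeta)F_2$ vanishes at the atoms. It satisfies $F(\zeta,v)=p(\zeta)$ for every $v$, and $\|F\|\le C|Q(\zeta)|$.

Construct $\tilde p,\tilde Q,\tilde F$ in the same way for $Z'$. The product $F\tilde F$ vanishes at every atom, so (13) gives
$$|\mathcal C(\zeta)\,p(\zeta)\,\tilde p(\zeta)|\le CN|Q(\zeta)\tilde Q(\zeta)|.$$
Put $\chi=-\log|Q(\zeta)|$, $\tilde\chi=-\log|\tilde Q(\zeta)|$ and $\Xi=\sum_j(y_j-b_j)\ge0$, the sum being over all atoms. By (12) and (14),
$$\chi,\tilde\chi\ge-C,\qquad\chi+\tilde\chi\le\Xi+C.\tag{15}$$

**Step-8: Such curves are rare.** Fix $k\le K$ distinct numbers $x_j\in[-1,1]$, radii $r_j\ge r_0$, and $H>0$. Let $\mathcal V$ be the set of $(v_j)$, $|v_j|\le Cr_j$, for which there exist real polynomials $P,Q$ with bounded degrees and coefficients, and a point $|\zeta|\le C$, such that
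$$P(x_j)+Q(x_j)v_j=0,\qquad|\zeta-x_j|\ge cr_0,\qquad|Q(\zeta)|^2\ge H|p(\zeta)|.$$
We claim that for each fixed $n\ge0$,
$$\operatorname{vol}\mathcal V\le C\prod_jr_j\,\prod_{i=1}^n\frac1{Hr_0^{i+1}}.\tag{16}$$

The factors increase with $i$, and the case $n=0$ is trivial. So we may assume that $Hr_0^{n+1}$ exceeds a large constant. Put $\omega_j=Q(x_j)^2/\prod_{i\ne j}(x_j-x_i)$. For a polynomial $\pi$ with bounded degree and coefficients, partial fractions give
$$\frac{\pi(\zeta)Q(\zeta)^2}{p(\zeta)}=\sum_j\frac{\omega_j\pi(x_j)}{\zeta-x_j}+O(1).$$
Apply this successively to $\pi_i=\prod_{l<i}(x-x_{j_l})$. We obtain distinct indices $j_1,\dots,j_n$ with
$$|\omega_{j_i}\pi_i(x_{j_i})|\ge cHr_0^i.\tag{17}$$

We use two facts of semialgebraic geometry [16]. A semialgebraic family admits a semialgebraic choice function. Also, members of such a family that have dimension at most $k$ and lie in a fixed ball have uniformly bounded $k$-volume. Choose $(P,Q)$ semialgebraically as a function of $(v_j)\in\mathcal V$. Its graph, in the coordinates $((v_j/r_j),P,Q)$, then has $k$-volume at most $C$.

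Take a tangent vector to the graph of norm at most one. Differentiating $P(x_j)+Q(x_j)v_j=0$ gives
$$Q(x_j)^2\dot v_j=(P\dot Q-Q\dot P)(x_j).$$
Thus $\sum_j\omega_j\pi_i(x_j)\dot v_j$ is a divided difference of a polynomial with bounded coefficients, and is $O(1)$.

These $n$ constraints are triangular in the variables $\dot v_{j_i}/r_{j_i}$. By (17), their diagonal coefficients have modulus at least $cHr_0^{i+1}$. All variables $\dot v_j/r_j$ lie in $[-1,1]$. Hence the projection of the graph onto $(v_j/r_j)$ has Jacobian at most $C\prod_{i\le n}(Hr_0^{i+1})^{-1}$. The area formula proves (16).

**Step-9: The union bound.** Fix $n\le d$, with $n=0$ if $d=1$. Put
$$D=d+n,\qquad\sigma_n=\frac{n(n+3)}2,\qquad c_j=Db_j+\alpha a_j=\int_0^{b_j}\big(D+\alpha(M-1)\big).$$
The *type* of the configuration records the direction $e$, the copy containing each atom, and the integer parts of $y_j,b_j,\chi,\tilde\chi$. There are at most $(\log u)^C$ types.

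Given a type, count the tuples of jumps of $Z$ that could realize its part of the configuration. Use the multivariate Mecke formula [12], by which the expected number of tuples is their product intensity measure. Bound the sizes by (1) and (14), and the positions by (16) with $H\asymp e^{-2\chi}/\prod r_j$. The probability of the type is then at most $C\Lambda^{dK}e^{-W}$, where
$$W=\sum_{j\text{ from }Z}\big(c_j+D(y_j-b_j)\big)-2n\chi-\sigma_ny_0 .$$
The same holds with the corresponding quantity $\tilde W$ for $Z'$. No independence between the copies is used, and we take the better of the two bounds.

By (15), averaging the copies gives
$$\max(W,\tilde W)\ge\tfrac12\sum_jc_j+\tfrac{d-n}2\,\Xi-\sigma_ny_0-C.\tag{18}$$
For any $k\ge1$, one copy contains $k+1$ of the atoms $0,\dots,2k$, where missing atoms are given $c_j=0$. Since the $c_j$ decrease, we also have
$$\max(W,\tilde W)\ge c_k+\dots+c_{2k}-2n\,\Xi-\sigma_ny_0-C.\tag{19}$$

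**Step-10: Optimization.** Put $\Phi(M)=\frac M2(D+\alpha(M-1))$, so that $\frac12\sum c_j=\int_0^{y_0}\Phi(M)$. For $1\le k\le k_*$ choose $n=k-1$ if $d\ge2$, and $n=0$ if $d=1$. Direct substitution gives
$$\Phi(2k)-\sigma_n=I(2k-1),\qquad\text{and, if }k<k_*,\quad\Phi(2k+2)-\sigma_n=I(2k+1).$$

*The last piece.* For $k=k_*$, let $\ell$ be the tangent to the convex function $\Phi$ at $2k_*$. Its slope is $\frac12(D+\alpha(4k_*-1))>2$, and this is the final slope of $I$. By (18),
$$\max(W,\tilde W)\ge\int_0^{y_0}\big(\ell(M)-\sigma_n\big)-C.\tag{20}$$

*The other pieces.* For $k<k_*$, let $\ell$ be the line through the graph of $\Phi$ at $2k$ and $2k+2$. Then
$$\Phi(M)-\ell(M)=\tfrac\alpha2(M-2k)(M-2k-2).$$
Combine (18) and (19) with weights $1-\theta$ and $\theta$, where $\theta=\alpha/(D+2k\alpha)$. The coefficient of $\Xi$ is nonnegative. This is clear if $n=0$. The only other case is $d=k=2$ and $n=1$, where $\theta<\frac15$.

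So (20) holds again, provided that for every integer $M\ge1$,
$$\tfrac\alpha2(M-2k)(M-2k-2)+\theta\Big(\min\{(M-k)_+,\,k+1\}-\tfrac M2\Big)\big(D+\alpha(M-1)\big)\ge0.$$
For $M\le2k$, the second term is at least $-\frac\alpha2(2k-M)$, which the first term dominates. For $M\ge2k+1$, the left side equals $\frac\alpha2(1-\theta)(M-2k-1)(M-2k-2)\ge0$.

*Conclusion.* Write a given linear piece of $I$ on $[1,\infty)$ as $I(q)=\ell(q+1)-\sigma_n=i_0+i_1q$. By (14), the integral in (20) equals
$$i_0y_0+i_1(\log U-y_0)=i_0\log(\Lambda/\epsilon)+i_1\log(c_3u^{1-\rho}).$$
Sum over the types and use $\Lambda^{K}\le u^\rho$. This gives $\mathbb P(|X|>u)\le Cu^{C\rho}\epsilon^{i_0}u^{-i_1}+Cu^{-A}$, where the constant in the exponent depends only on $d$ and $\alpha$. This is (9). ∎
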